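# A Multilevel Approach with a Guard Band that Solves Random l_1 Penalized Least-Squares Problems in O(log* m) Cycles

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multilevel V-cycle of Treister and Yavneh for l_1 penalized least squares is known to converge, but its convergence theorem does not bound the number of cycles. We modify the cycle so that its lowest level, which is solved exactly, also holds the nearly active atoms and keeps every atom that it has received. We study it for an n × m dictionary with independent sub-Gaussian atoms, with Gaussian noise, a bounded signal-to-noise ratio and the usual scaling of the penalty. With any prescribed probability below one, it finds an exact minimizer within log\* m − log\*(m/n) + O(1) cycles, where log\* is the iterated logarithm. We also bound the size of the lowest level. For Gaussian dictionaries with m ≥ 2n, the resulting number of passes is optimal up to an additive constant among methods that use matrix-vector products and read at most three quarters of the atoms.**

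## I. Introduction

Many problems in signal processing and statistics ask for a representation of a noisy signal $\mathbf y\in\mathbb R^n$ by a few columns, or *atoms*, $\mathbf a_i$ of a dictionary $A\in\mathbb R^{n\times m}$ with $m\ge n$. A standard formulation is

$$\min_{\mathbf x\in\mathbb R^m}F(\mathbf x),\qquad F(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf y\|^2+\mu\|\mathbf x\|_1, \tag{1}$$

where $\mu>0$ and $\|\cdot\|$ is the Euclidean norm. It is commonly solved by iterated shrinkage or coordinate descent [3], [4], [5], [6]. Each iteration of these methods visits the entire dictionary, although most atoms take no part in the solution.

Treister and Yavneh [1] proposed to work on a hierarchy of nested sub-dictionaries. Their V-cycle solves (1) on the smallest one, typically the current support, and then relaxes on the larger ones. Their main theorem [1, Proposition 4] assumes exact lowest-level solutions and a sufficient-decrease property of the relaxation. It concludes that the values of $F$ converge to the minimum and that every limit point is a minimizer. A later paper [2] extends this to other smooth convex data terms. Neither theorem gives a rate. Yet for Gaussian dictionaries with $m=4n$, Table I of [1] reports an average of 2.5 to 3 cycles as $n$ grows from 256 to 2048.

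The known bounds for related methods are much larger. For arbitrary data, first-order methods have polynomial rates, such as $O(1/k^2)$ [6] or, for quadratics over the l_1 ball, $O(1/k^3)$ [7]. Restricted eigenvalue conditions give linear convergence [8]. In the strongly convex case, the bound of [9] on the time needed to identify the support is logarithmic in the inverse of the complementarity margin. This is of order $\log m$ when the margin is polynomially small. Working-set methods, which also solve restricted problems, have guarantees on their progress and on the size of their working sets [10], [11], [12]. If all violating atoms are added and none is discarded, Clarkson's argument [13] bounds the number of rounds in terms of the size of the optimal support. We know of no published bound below logarithmic order for the exact solution of (1) with a random dictionary when $m$, $n$ and the support size are proportional.

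This paper obtains an iterated-logarithmic bound for a modified V-cycle. Its lowest level includes a *guard band* of atoms whose correlation with the residual is slightly below $\mu$, and it never discards an atom. Both devices are familiar, the first from the strong rules of [14] and the second from [11], [13]. Our contribution is the analysis of their combined effect. An atom that is still missing must cross the whole band within one cycle. For random atoms this is so unlikely that a cycle takes a normalized error $t$ to $e^{-c/t}$.

Let $\log^*x$ be the number of times that $\ln$ must be applied to $x$ to reach a value of at most 1. We assume exact lowest-level solutions and the model of Section IV-A, which has independent sub-Gaussian atoms, Gaussian noise, a light-tailed signal of bounded signal-to-noise ratio, and $m\le e^{\sqrt n}$. The following statements hold for large $n$ with any prescribed probability below one.

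1. The method terminates at an exact minimizer within $\log^*m-\log^*(m/n)+O(1)$ cycles (Theorem 1). This is a constant whenever $m\ge n\ln m$.
2. Started from zero, it uses $O(m(n/m)^c)$ atoms on the lowest level, for some $c>0$. When $m/n$ is bounded and the relaxations update all atoms simultaneously, a randomized initialization confines the lowest level to the atoms that are nearly active at the solution, apart from an arbitrarily small fraction of the dictionary (Theorem 2).
3. For Gaussian atoms, a method that uses matrix-vector products and leaves a fixed fraction of the atoms unread needs $\log^*m-\log^*(m/n)-O(1)$ such products (Theorem 3).

These results count cycles and products. They do not bound the cost of the lowest-level solutions. The proofs use leave-one-out arguments [15], the idea of adding noise to limit adaptive dependence [16], and Gaussian conditioning [17].

## II. Iterated shrinkage relaxations

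We assume that no atom is zero and write $\mathbf r(\mathbf x)=\mathbf y-A\mathbf x$. Following [1], we call $|\mathbf a_i^T\mathbf r(\mathbf x)|$ the *likelihood* of atom $i$ at $\mathbf x$. Let $\mathcal S_q(t)=\operatorname{sign}(t)\max(0,|t|-q)$. The relaxations on a set of atoms $\mathcal C\supseteq\operatorname{supp}(\mathbf x)$ are built from the update

$$x_i\leftarrow\mathcal S_{\mu/\gamma_i}\big(x_i+\mathbf a_i^T\mathbf r(\mathbf x)/\gamma_i\big),\qquad i\in\mathcal C. \tag{2}$$

We allow two kinds of relaxation.

- A *simultaneous* relaxation evaluates (2) for all $i\in\mathcal C$ at the same point and performs an exact line search in the resulting direction. Here $\gamma_i$ is either a non-random positive constant or $\|\mathbf a_i\|^2$, as in parallel coordinate descent [4].
- A *coordinate descent* sweep [5] applies (2) to one index after another, in increasing order, with $\gamma_i=\|\mathbf a_i\|^2$. It may be followed by an exact line search.

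Ties in a line search are resolved by taking the smallest step.

We say that an atom is *activated* when (2) returns a non-zero value for it. Three properties of these relaxations will be used. First, $F$ never increases. Second, an atom with $x_i=0$ is activated exactly when its current likelihood exceeds $\mu$. Third, if such an atom is not activated, then deleting it from $\mathcal C$ leaves the relaxation unchanged.

## III. A multilevel cycle with a guard band

### A. The lowest-level problem

The lowest level is a set $\mathcal H\subseteq\{1,\dots,m\}$. Its solution $\mathbf u$ is the minimizer of $F$ over the vectors supported in $\mathcal H$, taken with least Euclidean norm if there are several. The optimality conditions are $|\mathbf a_i^T\mathbf r(\mathbf u)|\le\mu$ and $u_i\mathbf a_i^T\mathbf r(\mathbf u)=\mu|u_i|$ for $i\in\mathcal H$. Expanding the square in (1) therefore gives

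$$F(\mathbf x)-F(\mathbf u)=\tfrac12\|\mathbf r(\mathbf x)-\mathbf r(\mathbf u)\|^2+\sum_{i=1}^m\big(\mu|x_i|-x_i\mathbf a_i^T\mathbf r(\mathbf u)\big) \tag{3}$$

for every $\mathbf x\in\mathbb R^m$. The terms with $i\in\mathcal H$ are non-negative.

We denote the solution for the full dictionary by $\mathbf x^*$, its residual by $\mathbf r^*$ and its value by $F^*$. By (3), all minimizers of (1) have the residual $\mathbf r^*$.

### B. Choosing the levels and defining the V-cycle

Fix a band width $b\in(0,\mu)$, a number $L\ge0$ of upper levels, and a number $\nu$ of relaxations per level. The upper levels are chosen by the halving rule of [1].

**Algorithm 1:** $(\mathbf x,\mathcal H)\leftarrow$ **V-cycle**$(A,\mathbf y,\mathcal H)$

1. Compute the solution $\mathbf u$ on $\mathcal H$ and set $\mathbf x\leftarrow\mathbf u$.
2. Compute all likelihoods at $\mathbf u$. If none exceeds $\mu$, stop, since $\mathbf u$ minimizes (1). Otherwise add to $\mathcal H$ every atom of likelihood at least $\mu-b$.
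3. For $l=0,\dots,L-1$, let $\mathcal C_l$ consist of $\mathcal H$ and the $\max(\lceil m/2^l\rceil-|\mathcal H|,0)$ most likely atoms outside $\mathcal H$. Break ties by index.
4. For $l=L-1,\dots,0$, apply $\nu$ relaxations to $\mathbf x$ on $\mathcal C_l$.
5. Add to $\mathcal H$ every atom that was activated in Step 4.

We number the cycles $k=0,1,\dots$. Let $\mathcal H_k$ be the input of cycle $k$ and $\mathbf u^k$ its lowest-level solution, and put

$$g_k=F(\mathbf u^k)-F^*.$$

After termination these sequences are held constant. We let $\mathcal H_\infty=\bigcup_k\mathcal H_k$.

### C. Initialization

The *cold start* is $\mathcal H_0=\emptyset$, which makes the method deterministic. Its first cycles may collect many atoms that later prove irrelevant.

The *warm start* avoids this by performing a fixed number $p$ of ordinary shrinkage steps first. Given a constant $\Lambda$, which should bound $\|A\|^2$, define

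$$\Psi(\mathbf z)=\mathbf z+A^T\mathbf r(\mathbf z)/\Lambda,\qquad \mathbf z^0=0,\qquad \mathbf z^{j+1}=\mathcal S_{\mu/\Lambda}(\Psi(\mathbf z^j)).$$

Then draw an independent vector $\boldsymbol\xi\sim\mathcal N(0,I_m)$ and, with a fixed $\tau\in(0,1]$, set

$$\mathbf x^0=\mathcal S_{\mu/\Lambda}\big(\Psi(\mathbf z^p)+\tau\boldsymbol\xi\big),\qquad\mathcal H_0=\operatorname{supp}(\mathbf x^0). \tag{4}$$

The perturbation masks the influence of atoms that were used in these steps but do not belong to $\mathcal H_0$.

### D. Properties that hold for every dictionary

Define the *violations* in cycle $k$ by $v_i^k=\max(0,|\mathbf a_i^T\mathbf r(\mathbf u^k)|-\mu)$. The vector $\mathbf v^k$ is supported in $\mathcal H_{k+1}\setminus\mathcal H_k$, so its supports in different cycles are disjoint. Taking $\mathbf x=\mathbf x^*$ and $\mathbf u=\mathbf u^k$ in (3) gives

$$g_k\le\sum_iv_i^k|x_i^*|. \tag{5}$$

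Define $\mathbf d^k$ by $d_i^k=|x_i^*|\operatorname{sign}(\mathbf a_i^T\mathbf r(\mathbf u^k))$ when $v_i^k>0$, and $d_i^k=0$ otherwise.

The next proposition is preparatory. Its first part is Clarkson's argument [13], and its second adapts Nemirovski's orthogonality argument for subspace minimization (see [18]).

**Proposition 1: (Finite Termination.)** For every $A$, $\mathbf y$ and $\mathcal H_0$, the method stops within $|\operatorname{supp}(\mathbf x^*)|+1$ cycles. Moreover, for $k\ge1$,

$$g_k\le\frac2{k^2}\sum_{j<k}\|A\mathbf d^j\|^2\le\frac{2\|A\|^2\|\mathbf x^*\|^2}{k^2}. \tag{6}$$

*Proof:* If $g_j>0$, then by (5) a new element of $\operatorname{supp}(\mathbf x^*)$ enters $\mathcal H$ in cycle $j$. This proves the first claim.

For $\alpha\ge0$ the vector $\mathbf u^j+\alpha\mathbf d^j$ is supported in $\mathcal H_{j+1}$. Hence (3) and (5) give

$$g_{j+1}\le g_j-\alpha g_j+\tfrac12\alpha^2\|A\mathbf d^j\|^2.$$

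Suppose that $g_k>0$. Minimizing over $\alpha$ yields $1/g_{j+1}-1/g_j\ge1/(2\|A\mathbf d^j\|^2)$ for $j<k$. Summing and applying the Cauchy–Schwarz inequality gives the first bound in (6). The second follows because the supports of the $\mathbf d^j$ are disjoint. ∎

## IV. The number of cycles for random dictionaries

### A. The model

Let $n\le m\le e^{\sqrt n}$, and put

$$\lambda=\ln(em/n)\ge1,\qquad N=n/\lambda.$$

We fix $\mu$, $b$, $\nu$ and two further constants $\sigma>0$ and $\rho\ge1$. The number of upper levels is non-random and satisfies $L\le\rho\lambda$. We make two assumptions.

**(A1)** The atoms are independent, and $\mathbb E\exp(\boldsymbol\theta^T\mathbf a_i)\le\exp(\rho\|\boldsymbol\theta\|^2/2n)$ for all $\boldsymbol\theta\in\mathbb R^n$. Each atom either has unit norm or has the distribution $\mathcal N(0,I/n)$.

**(A2)** The signal is $\mathbf y=A\mathbf s+\mathbf w$, where $\mathbf w\sim\mathcal N(0,(\sigma^2/\lambda)I)$ is independent of $A$. The vector $\mathbf s$ is non-random and satisfies

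$$\|\mathbf s\|^2\le\rho N,\qquad\sum_{i=1}^m\exp(\lambda s_i^2/\rho)\le me^{\lambda}. \tag{7}$$

Assumption (A1) covers normalized Gaussian atoms and atoms with independent, symmetric entries $\pm n^{-1/2}$. The atoms need not be isotropic or identically distributed.

In (A2), the ratio of $\mu$ to the noise level is an arbitrary fixed multiple of $\sqrt{\ln(em/n)}$, as is usual in sparse regression. The second condition in (7) holds whenever all $s_i^2\le\rho$. When $m/n$ is bounded and $\rho$ is large enough, both conditions also hold with high probability for independent Gaussian coefficients of bounded variance.

Below, $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the fixed parameters, but never on $m$, $n$, $\mathbf s$ or the cycle number. Limits refer to $n\to\infty$.

**Lemma 1: (Regularity.)** There is $c_0>0$ such that $J=\lfloor c_0N\rfloor$ satisfies $J\le n/2$ and $\binom mJ\le e^n$, and such that the following event $\mathcal G$ has probability tending to one:

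- all atoms have norm at most 2;
- $\|\mathbf y\|^2\le CN$;
- every submatrix of $A$ with $J$ columns has all its singular values in $[1/3,3]$.

On $\mathcal G$, for every $\mathcal H_0$ and every $k\ge1$,

$$\|\mathbf x^*\|^2\le CN,\qquad g_k\le C_0N/k^2, \tag{8}$$

where $C_0$ is a constant.

*Proof:* For a fixed unit vector $\mathbf z$, let $X=\sum_{i\ne j}z_iz_j\mathbf a_i^T\mathbf a_j$. The vector $A\mathbf z$ obeys the moment bound in (A1). Let $A'$ be an independent copy of $A$. Decoupling and comparison with Gaussian vectors [19, Sections 6.1–6.2] give

$$\mathbb Ee^{\theta X}\le\mathbb Ee^{4\theta(A\mathbf z)^TA'\mathbf z}\le(1-16\theta^2\rho^2/n^2)^{-n/2},\qquad|\theta|<n/4\rho.$$

Thus $\mathbb P(|X|>1/16)\le2e^{-cn}$.

Take a $1/4$-net of the unit sphere on each support of size $J$. These nets have at most $(9em/J)^J$ points in total, which is less than $e^{\min(c/2,1)n}$ when $c_0$ is small. With probability tending to one, the off-diagonal part of every Gram matrix of $J$ atoms therefore has norm at most $1/8$. The norms of all the atoms lie in $[1/2,2]$ with probability tending to one, and the singular value bounds follow. The same estimate for $X$ in the direction of $\mathbf s$, together with $\|\mathbf w\|^2\le2\sigma^2N$, bounds $\|\mathbf y\|$.

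Now split any $\mathbf x$ into blocks of $J$ entries in decreasing order of magnitude. The norms of all blocks but the first sum to at most $\|\mathbf x\|_1/\sqrt J$. On $\mathcal G$ it follows that

$$\|A\mathbf x\|\le3\|\mathbf x\|+3\|\mathbf x\|_1/\sqrt J,\qquad\|\mathbf x\|\le3\|A\mathbf x\|+10\|\mathbf x\|_1/\sqrt J. \tag{9}$$

Since $F^*\le F(0)$, we have $\|\mathbf x^*\|_1\le CN$ and $\|A\mathbf x^*\|\le2\|\mathbf y\|$. The second inequality in (9) then bounds $\|\mathbf x^*\|$. The first gives

$$\sum_j\|A\mathbf d^j\|^2\le18\big(\|\mathbf x^*\|^2+\|\mathbf x^*\|_1^2/J\big)\le CN,$$

and (6) completes the proof. ∎

We use the warm start only when $m\le Rn$ for a fixed $R$. In that case (9) provides a constant $\Lambda$ such that $\|A\|^2\le\Lambda$ on $\mathcal G$, and we use this $\Lambda$ in (4). Constants for the warm start may also depend on $R$, $p$ and $\tau$.

### B. Atoms outside the lowest level

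Let $A_{-i}$ be the dictionary without atom $i$. Call a random vector *$i$-free* if it is a measurable function of $A_{-i}$, $\mathbf y$ and $\mathcal H_0\setminus\{i\}$. The next two lemmas show that an atom outside the lowest level has little influence on the computation.

**Lemma 2: (Removing an Atom.)** For each $i$ and $k$ there is a list of at most $(L+1)^k$ $i$-free sequences of iterates with the following property. If $i\notin\mathcal H_0$, one of them agrees with the actual computation until atom $i$ is first added or activated, or until $\mathbf u^k$ has been computed, whichever comes first.

*Proof:* Until it is added or activated, atom $i$ affects neither Step 1 nor the relaxations. It affects Step 3 only by occupying a place on some of the levels. The levels are nested, so this effect is determined by the number of levels that contain $i$. That number has at most $L+1$ possible values in each of the cycles $0,\dots,k-1$.

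For each sequence of such numbers, run the method without atom $i$, reducing by one every positive quota in Step 3 that belongs to a level designated to contain $i$. These runs form the required list. ∎

An $i$-free vector may still depend on $\mathbf a_i$ through $\mathbf y$ and $\mathcal H_0$. The Gaussian terms $\mathbf w$ and $\tau\boldsymbol\xi$ allow us to remove this dependence by a change of measure.

**Lemma 3: (Small Correlations.)** Let $\mathbf q\in\mathbb R^n$ be $i$-free, and let $h,t>0$ satisfy $s_i^2\le ch^2/t$, where $c$ is a sufficiently small constant. Then, for either initialization,

$$\mathbb P\big(\mathcal G,\ \|\mathbf q\|^2\le tN,\ |\mathbf a_i^T\mathbf q|\ge h\big)\le C\exp(-c\lambda h^2/t). \tag{10}$$

*Proof:* Let $\mathcal B$ be the event in (10), and put $Z=\lambda h^2/t$. Recall that the density of $\mathcal N(\mathbf d,\omega^2I)$ with respect to $\mathcal N(0,\omega^2I)$ has second moment $\exp(\|\mathbf d\|^2/\omega^2)$.

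First suppose that $\mathbf q$ depends only on $(A_{-i},\mathbf y)$. This covers the cold start. Let $\mathbb Q$ be the law obtained by replacing $s_i$ with zero. Under $\mathbb Q$ the atom $\mathbf a_i$ is independent of $\mathbf q$, so (A1) gives $\mathbb Q(\mathcal B)\le2e^{-Z/2\rho}$.

Given $A$, the laws of $\mathbf y$ under $\mathbb P$ and $\mathbb Q$ differ by the shift $s_i\mathbf a_i$. If $\|\mathbf a_i\|\le2$, the second moment of the corresponding density is at most $\exp(4\lambda s_i^2/\sigma^2)$, which is at most $e^{Z/8\rho}$ for small $c$. The Cauchy–Schwarz inequality now proves (10).

For the warm start, let $\hat{\mathbf z}^j$ be the initial shrinkage iterates computed without atom $i$, with a zero inserted in position $i$. They depend only on $(A_{-i},\mathbf y)$. On $\mathcal G$, the maps $\Psi$ and $\mathcal S_{\mu/\Lambda}$ are non-expansive. The shrinkage steps also do not increase $F$, so $\|\mathbf r(\hat{\mathbf z}^j)\|^2\le\|\mathbf y\|^2\le CN$.

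The vectors $\mathcal S_{\mu/\Lambda}(\Psi(\hat{\mathbf z}^j))$ and $\hat{\mathbf z}^{j+1}$ differ only in position $i$, by at most $|\mathbf a_i^T\mathbf r(\hat{\mathbf z}^j)|/\Lambda$. By induction,

$$D:=\|\Psi(\mathbf z^p)-\Psi(\hat{\mathbf z}^p)\|\le\frac1\Lambda\sum_{j<p}|\mathbf a_i^T\mathbf r(\hat{\mathbf z}^j)|.$$

Apply the case already proved to each $\mathbf r(\hat{\mathbf z}^j)$, with threshold $(\tau\Lambda/p)\sqrt{Z/8\rho}$. Its hypothesis on $s_i$ holds after decreasing $c$. We obtain

$$\mathbb P\big(\mathcal G,\ D^2>\tau^2Z/8\rho\big)\le Ce^{-cZ}. \tag{11}$$

The set $\mathcal H_0\setminus\{i\}$ is determined by $\boldsymbol\zeta=(\Psi(\mathbf z^p)+\tau\boldsymbol\xi)_{-i}$. Extend $\mathbb Q$ to a law of $(A,\mathbf y,\boldsymbol\zeta)$ by generating $\boldsymbol\zeta$ with $\hat{\mathbf z}^p$ in place of $\mathbf z^p$. Again $\mathbf a_i$ is independent of $\mathbf q$ under $\mathbb Q$.

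The density $d\mathbb P/d\mathbb Q$ now has a second factor, whose second moment given $(A,\mathbf y)$ is at most $\exp(D^2/\tau^2)$. Since $D$ is a function of $(A,\mathbf y)$, the Cauchy–Schwarz inequality gives

$$\mathbb P\big(\mathcal B,\ D^2\le\tau^2Z/8\rho\big)\le\big(2e^{-Z/2\rho}\,e^{Z/8\rho}\,e^{Z/8\rho}\big)^{1/2}.$$

Together with (11), this proves (10). ∎

### C. Termination

We now combine these lemmas with the guard band to estimate the effect of one cycle.

**Proposition 2: (One Cycle.)** There are constants $\beta,c_1\in(0,1)$ such that the following holds with $\varphi(t)=\exp(-\beta\lambda/t)$. Let $k\ge1$ and $0<t\le c_1/k$, and let $\mathcal E=\mathcal G\cap\{g_{k-1}\le tN\}$. Then

$$\mathbb P\big(\mathcal E,\ g_k>\varphi(t)N\big)\le\varphi(t),\qquad\mathbb P\big(\mathcal E,\ g_k>0\big)\le N\varphi(t)^4. \tag{12}$$

*Proof:* Put $\mathbf q=\mathbf r(\mathbf u^k)-\mathbf r(\mathbf u^{k-1})$. Since $\mathbf u^{k-1}$ is supported in $\mathcal H_k$, (3) gives $\|\mathbf q\|^2\le2tN$ on $\mathcal E$.

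Let $h\ge0$ and suppose that $v_i^k>h$. Then $i\notin\mathcal H_k$, so the likelihood of atom $i$ at $\mathbf u^{k-1}$ was below $\mu-b$. Hence

$$|\mathbf a_i^T\mathbf q|>b+h.$$

By Lemma 2, $\mathbf q$ is then one of at most $(L+1)^k$ $i$-free vectors. Lemma 3 applies to each of them unless $s_i^2>c(b+h)^2/2t$. By (7), the number of these exceptional indices is at most $me^\lambda\exp(-c\lambda(b+h)^2/2\rho t)$. Consequently,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{i:v_i^k>h\}\big]\le Cm\big(e^\lambda+(L+1)^k\big)\exp\big(-c\lambda(b+h)^2/t\big).$$

We have $m\le Ne^{2\lambda}$ and $L+1\le e^{\rho\lambda}$, so the factor in front of the exponential is at most $Ne^{C\lambda k}$. Since $k\le c_1/t$, choosing $\beta$ and $c_1$ small enough gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{i:v_i^k>h\}\big]\le N\exp\big(-4\beta\lambda(1+h^2)/t\big). \tag{13}$$

If $g_k>0$, some violation is positive. Thus $h=0$ in (13) gives the second bound in (12).

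Integrating (13) against $2h\,dh$ gives $\mathbb E[\mathbf 1_{\mathcal E}\|\mathbf v^k\|^2]\le CN\varphi(t)^4$. By (5) and (8), $g_k^2\le CN\|\mathbf v^k\|^2$ on $\mathcal G$. Markov's inequality therefore bounds the first probability in (12) by $C\varphi(t)^2$. This is at most $\varphi(t)$ after decreasing $c_1$. ∎

Iterating this estimate gives our main result.

**Theorem 1: (Number of Cycles.)** Assume the model of Section IV-A. Use the cold start or, if $m\le Rn$, either initialization. For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for all sufficiently large $n$, with probability at least $1-\delta$, Algorithm 1 stops at an exact minimizer of (1) within

$$\log^*m-\log^*(m/n)+C_\delta$$

cycles.

*Proof:* Choose a constant $K$ so large that $t_K=C_0/K^2$ has the following properties:

- $t_K\le\min\{\delta,\ c_1/(K+1)\}$;
- $e^{-\beta/t}\le t/8$ for all $t\in(0,t_K]$;
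- $\beta/2t_K\ge\max\{1,\ \ln(2/\beta)\}$.

Define $t_{k+1}=\varphi(t_k)$ for $k\ge K$. Then $t_{k+1}\le t_k/8$, and so $t_k\le c_1/(k+1)$ for all $k\ge K$. By (8), $g_K\le t_KN$ on $\mathcal G$. The first bound in (12) shows that, outside an event of probability at most $\sum_{k>K}t_k\le\delta/7$, the event $\mathcal G$ implies

$$g_k\le t_kN\qquad\text{for all }k\ge K. \tag{14}$$

Let $k_*$ be the first index above $K$ with $t_{k_*}\le1/m$. By the second bound in (12), the probability that $\mathcal G$ and (14) hold while $g_{k_*}>0$ is at most $N/m^4$. For large $n$, the method therefore stops by cycle $k_*$ with probability at least $1-\delta$.

It remains to bound $k_*$. Put $\omega_k=\beta/2t_k$. By the choice of $K$,

$$\omega_{k+1}=\tfrac\beta2\exp(2\lambda\omega_k)\ge\exp(\lambda\omega_k).$$

Thus $\omega_{K+1}\ge e^\lambda>m/n$ and $\omega_{k+1}\ge e^{\omega_k}$. It follows that $\log^*\omega_{K+1+j}\ge\log^*(m/n)+j$. Once the right-hand side exceeds $\log^*m$, we have $\omega_{K+1+j}>m$ and hence $t_{K+1+j}<1/m$. Therefore $k_*\le K+2+\log^*m-\log^*(m/n)$. ∎

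### D. The size of the lowest level

A bound on the number of cycles is informative only if the lowest level is smaller than the dictionary. The next theorem addresses this, both for very redundant dictionaries and for bounded redundancy. Let

$$\mathcal T=\{i:|\mathbf a_i^T\mathbf r^*|\ge\mu-2b\}$$

be the set of atoms that are active or nearly active at the solution.

**Theorem 2: (Size of the Lowest Level.)** Assume the model of Section IV-A.

(a) With the cold start, for every $\delta\in(0,1)$ there are $c,C>0$ such that, for all sufficiently large $n$, $|\mathcal H_\infty|\le Cm(n/m)^c$ with probability at least $1-\delta$.

(b) Let $m\le Rn$, and let all relaxations, if any, be simultaneous. For every $\varepsilon>0$ there are $p$ and $\tau$ such that the warm start gives $|\mathcal H_\infty\setminus\mathcal T|\le\varepsilon m$ with probability tending to one.

(c) If the atoms are $\mathcal N(0,I/n)$ and $b/\mu$ is small enough in terms of $\varepsilon>0$, then $|\mathcal T|\le n+\varepsilon m$ with probability tending to one.

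*Proof:* (a) We work on the event where $\mathcal G$ and (14) hold, and allow the constants to depend on $\delta$. On this event $g_j\le C8^{-j}N$ for all $j\ge0$.

Suppose that atom $i$ is first added or activated in cycle $k$, when its likelihood is evaluated at a point $\mathbf z$. Then $|\mathbf a_i^T\mathbf r(\mathbf z)|\ge\mu-b$ and $F(\mathbf z)\le F(\mathbf u^k)$. Write $\mathbf r(\mathbf z)=\sum_{j=0}^{k+1}\mathbf q_j$, where

$$\mathbf q_0=\mathbf y,\qquad\mathbf q_j=\mathbf r(\mathbf u^j)-\mathbf r(\mathbf u^{j-1})\ \ (1\le j\le k),\qquad\mathbf q_{k+1}=\mathbf r(\mathbf z)-\mathbf r(\mathbf u^k).$$

By (3) with $\mathbf u=\mathbf x^*$, we have $\|\mathbf q_j\|^2\le C8^{-j}N$. Also, some $j$ must satisfy $|\mathbf a_i^T\mathbf q_j|\ge(\mu-b)2^{-j-1}$.

An atom is tested at most $\nu L+1$ times in a cycle. By Lemma 2, for a given $j$ and regardless of $k$, the vector $\mathbf q_j$ therefore belongs to a list of at most $(\nu L+2)(L+1)^j$ $i$-free vectors. For these vectors the ratio $h^2/t$ in Lemma 3 is at least $c2^j$. The lemma thus applies for every $j$ if $s_i^2$ is below a suitable constant. By (7), this excludes at most $CN$ atoms. For any other atom, the probability that it enters $\mathcal H_\infty$ on our event is at most

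$$C\sum_{j\ge0}(\rho\lambda+1)^{j+1}\exp(-c\lambda2^j)\le Ce^{-c\lambda/2},$$

because $(j+1)\ln(\rho\lambda+1)\le C\sqrt{\lambda2^j}$. Markov's inequality gives (a).

(b) In this part the constants do not depend on $p$ or $\tau$. We work on $\mathcal G\cap\{\|\boldsymbol\xi\|^2\le2m\}$. By (3), every $\mathbf z$ satisfies

$$F(\mathbf z)-F^*\ge\tfrac12\|\mathbf r(\mathbf z)-\mathbf r^*\|^2+2b\sum_{i\notin\mathcal T}|z_i|. \tag{15}$$

The standard shrinkage estimate [6, Theorem 3.1] is $F(\mathbf z^j)-F^*\le\Lambda\|\mathbf x^*\|^2/2j$. Moreover, $\|\mathbf x^0-\mathbf z^{p+1}\|\le\tau\sqrt{2m}$. With $\epsilon_0=1/p+\tau$, it follows that

$$g_0\le F(\mathbf x^0)-F^*\le C\epsilon_0m.$$

Every $i\in\mathcal H_0\setminus\mathcal T$ satisfies

$$\Lambda|z_i^p|+|\mathbf a_i^T(\mathbf r(\mathbf z^p)-\mathbf r^*)|+\Lambda\tau|\xi_i|>2b.$$

One of these three terms exceeds $2b/3$. Counting each case by means of (15), $\|A\|^2\le\Lambda$ and $\|\boldsymbol\xi\|^2\le2m$ gives $|\mathcal H_0\setminus\mathcal T|\le C\epsilon_0m$.

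Cycle $k$ evaluates likelihoods at no more than $\nu L+1\le C$ points $\mathbf z$, all with $F(\mathbf z)\le F(\mathbf u^k)$. An atom outside $\mathcal T$ can enter only if $|\mathbf a_i^T(\mathbf r(\mathbf z)-\mathbf r^*)|>b$ at one of them. By (15), at most $Cg_k$ atoms do so. Finally, (8) gives

$$\sum_kg_k\le g_0+\sum_{k\ge1}\min(g_0,\ C_0N/k^2)\le Cm\sqrt{\epsilon_0}.$$

Taking $\epsilon_0$ small proves (b).

(c) Let $d=n+\lceil\varepsilon m\rceil$, and suppose that $|\mathcal T|\ge d$. Then for some set $I$ of $d$ atoms, some vector in $\{\pm d^{-1/2}\}^d$ lies within distance $2b/\mu$ of the range of $A_I^T$. For a fixed $I$, this range is a uniformly distributed $n$-dimensional subspace of $\mathbb R^d$. Its squared distance from a fixed unit vector has the $\mathrm{Beta}((d-n)/2,\,n/2)$ distribution. Integrating the density bounds the probability for a given set and given signs by $2^d(2b/\mu)^{d-n}$. There are at most $3^m$ choices, so it suffices that $6(2b/\mu)^\varepsilon<1$. ∎

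### E. A matching lower bound

We next show that the iterated logarithm cannot be avoided. Consider a possibly randomized method that knows $\mathbf y$ and accesses $A$ adaptively in three ways:

- it computes products $A^T\mathbf q$, which we call *passes*;
- it computes at most $m^{1/4}$ products $A\mathbf x$;
- it reads at most $(1-\eta)m$ atoms in total, where $\eta>0$ is fixed.

All other computation is free, including the exact solution of any problem on the atoms that were read.

**Theorem 3: (Lower Bound.)** Let $n\le m\le e^{\sqrt n}$, let the atoms be independent $\mathcal N(0,I/n)$ vectors, and assume (A2). There is a constant $C_\eta$ such that any such method making at most

$$\log^*m-\log^*(m/n)-C_\eta$$

passes outputs a minimizer of (1) with probability tending to zero.

*Proof:* We first show that, with probability tending to one,

$$\|\mathbf r^*\|^2\ge c_2N \tag{16}$$

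for a constant $c_2>0$. Suppose that $\mathcal G$ holds and (16) fails. If $\mathbf x^*$ had $J$ or more non-zero entries, we would have $\mu^2J\le9\|\mathbf r^*\|^2$, which is impossible for small $c_2$. So $\mathbf y$ lies within distance $\sqrt{c_2N}$ of the span of some $J$ atoms. Given $A$, there are at most $e^n$ such spans, each of codimension at least $n/2$. For each of them, the Gaussian noise makes this event have probability at most $(Cc_2)^{n/4}$. Taking $c_2$ small proves (16). We may also assume that $\|A\|^2\le9m/n$.

Next we describe what a pass reveals. Give the method $\mathbf w$ and $A\mathbf s$, and let it finish by computing the residual of its output and making one more pass with that residual. By orthogonalizing and padding, we may assume that it makes exactly $K$ passes, with orthonormal vectors $\mathbf q_1,\dots,\mathbf q_K$ whose span contains this residual. Here $K\le\log^*m-\log^*(m/n)-C_\eta+1$.

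Consider the moment before pass $j$. Let $U$ be the set of unread atoms, so that $|U|\ge\eta m$. Let $X\subseteq\mathbb R^U$ be spanned by the restrictions to $U$ of the following vectors: $\mathbf s$, all vectors multiplied by $A$ so far, and $A^T\mathbf q_1,\dots,A^T\mathbf q_{j-1}$. For large $n$, $\dim X\le2m^{1/4}$.

All observations are linear measurements of $A$. Given the history, the part of $A$ orthogonal to all previous left and right query vectors retains its original Gaussian law. Hence, on an enlarged probability space,

$$\sqrt n\,(A^T\mathbf q_j)_U\in\boldsymbol\chi+X,$$

where $\boldsymbol\chi\sim\mathcal N(0,I_U)$ is independent of the history.

For an integer $G\ge1$, let $\pi_G=\mathbb P(\mathcal N(0,1)>G)$, and note that $\pi_G\ge e^{-2G^2}$. By Sauer's lemma, the vectors in $X$ have at most $(m+1)^{\dim X}$ sign patterns, where zero counts as positive. Fix one pattern and a $G$ with $\pi_G\ge m^{-1/2}$. By Chernoff's bound, except with probability $\exp(-\eta\sqrt m/8)$, at least $\eta m\pi_G/2$ entries of $\boldsymbol\chi$ exceed $G$ in magnitude and have the prescribed sign.

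A union bound over the patterns, $G$ and $j$ shows that the following holds with probability tending to one. For every $j\le K$, every such $G$, and every $\mathbf z=\sqrt n\sum_{l\le j}\alpha_l\mathbf q_l$,

$$\#\{i:|\mathbf a_i^T\mathbf z|\ge G|\alpha_j|\}\ge\eta m\pi_G/2. \tag{17}$$

Indeed, if $\alpha_j\ne0$, then $(A^T\mathbf z)_U/\alpha_j$ is the sum of $\boldsymbol\chi$ and a vector in $X$, and we use the sign pattern of that vector.

Now suppose that the output is a minimizer. Then $\mathbf r^*=\sqrt n\sum_{l\le K}\alpha_l\mathbf q_l$ for some coefficients $\alpha_l$. Put $e_j=\sum_{l>j}\alpha_l^2$, and let $\mathbf z$ be the sum of the first $j$ terms. All likelihoods at $\mathbf x^*$ are at most $\mu$. So if $G|\alpha_j|\ge2\mu$, then (17) gives

$$\mu^2\eta m\pi_G/2\le\|A^T(\mathbf r^*-\mathbf z)\|^2\le9me_j. \tag{18}$$

Suppose that $e_j\le1/W$, where $W\le m$ and $W$ exceeds a large constant. Take $G=\lfloor\frac12\sqrt{\ln W}\rfloor$. Then $\pi_G\ge W^{-1/2}$, so (18) is impossible, and therefore $|\alpha_j|<2\mu/G$. This gives $e_{j-1}\le C_1/\ln W$ for a constant $C_1\ge1$. Substituting $W=M/2C_1$, we obtain a constant $M_0$ such that

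$$e_j\le\frac{2C_1}M\quad\Longrightarrow\quad e_{j-1}\le\frac{2C_1}{\ln M}\qquad\text{for }M_0\le M\le m. \tag{19}$$

Let $M_K$ be the $K$-fold logarithm of $m$. Then $\log^*M_K\ge\log^*(m/n)+C_\eta-1$. If $C_\eta$ is large enough, this implies $M_K>\max\{M_0,\ 2C_1\lambda/c_2\}$. Starting from $e_K=0$ and $M=m$, we may therefore apply (19) $K$ times. The result is

$$\|\mathbf r^*\|^2=ne_0\le2C_1n/M_K<c_2N,$$

which contradicts (16). ∎

**Corollary 1: (Optimal Number of Passes.)** In the setting of Theorem 3, let $m\ge2n$ and $\eta=1/4$, and fix $\delta\in(0,1)$. For large $n$, the least number of passes with which such a method solves (1) exactly with probability at least $1-\delta$ is

$$\log^*m-\log^*(m/n)+O(1).$$

*Proof:* The lower bound is Theorem 3. For the upper bound take $L=0$, so that each cycle makes one pass and reads only atoms of $\mathcal H_\infty$.

By Theorem 2(a) with $b=\mu/2$, there is a constant $R$ such that the cold start reads at most $3m/4$ atoms, with probability at least $1-\delta/2$, whenever $m\ge Rn$. For $2n\le m\le Rn$, use the warm start and Theorem 2(b), (c) with $\varepsilon=1/10$. This adds a constant number of products, and at most $n+m/5<3m/4$ atoms are read. In both cases we abort if a budget would be exceeded, and apply Theorem 1 with $\delta/2$. ∎

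### F. Discussion

When $m\ge n\ln m$, we have $\log^*m-\log^*(m/n)\le1$. In our model the cold start then reduces (1) to a constant number of lowest-level problems with $O(m(n/m)^c)$ atoms each. The work outside these problems is $O(mn)$, the same order as reading the dictionary once.

The fast convergence comes from the guard band and the lowest-level solutions. The upper levels are optional in Theorem 1, and Lemma 2 shows that they do not spoil the bound. They may be useful in practice, but we prove no additional gain from them.

The constants have not been optimized, and for realistic $m$ they will dominate $\log^*m$. The theorems describe how the number of cycles grows with the problem size and should not be used to predict its numerical value. Also, Theorem 3 does not cover coordinate descent sweeps over the full dictionary, in which each atom is tested against a different residual.

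## V. Conclusions and future research

We have analyzed a multilevel cycle for (1) whose lowest level has a guard band, retains its atoms, and is solved exactly. It terminates for every dictionary. For random dictionaries and noisy signals satisfying (A1) and (A2), it needs at most $\log^*m-\log^*(m/n)+O(1)$ cycles with any prescribed probability below one. For Gaussian dictionaries with $m\ge2n$, this is optimal up to an additive constant in the access model of Section IV-E.

Our proof relies on the retention of atoms and does not apply to the unmodified cycle of [1]. It remains open whether a guard band alone gives the same bound. Another open question is how accurately the lowest level must be solved. An answer would help turn the bound on cycles into a bound on the total work.
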